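# Accelerated Coordinate Descent under a Monotone Guard via Adaptive Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

Gauss–Seidel, successive over-relaxation (SOR), and blockwise cubic Newton methods change one block at a time and never let the loss rise. Their general guarantees on coupled problems are unaccelerated. We prove that such methods can be accelerated by taking long guarded steps in an adaptively chosen order. Our method, Bounce-CD, changes one coordinate per step and strictly decreases the loss at every step. On a convex function of $n$ variables with coordinate smoothness $L$ and level set radius $R$, it reaches accuracy $\varepsilon$ in $\widetilde{\mathcal O}(n\sqrt{LR^2/\varepsilon})$ expected steps. Under $\mu$-strong convexity it needs $\widetilde{\mathcal O}(n\sqrt{L/\mu})$. Up to logarithms, no monotone coordinate path is shorter in the worst case, even one planned with full knowledge of the function. For non-convex functions with Lipschitz Hessian the exponent of $1/\varepsilon$ is $7/4$ in place of $2$, and a blockwise version has no cross-block coupling floor. A second rule, Bounce-SOR, keeps the classical SOR step and Young's relaxation parameter and changes only the order of the relaxations. It attains Young's square-root rate, up to logarithms, on every symmetric positive definite matrix. The proofs rest on a phase volume inequality for a jump process.

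## 1 Introduction

Relaxation methods minimize a function by changing one variable, or one block of variables, while the others stay fixed. We call such a method *guarded* if no step increases the loss. In a narrow valley that is not aligned with the coordinates, a guarded method must zigzag between the walls. This work determines how many steps the zigzag has to take.

**Coupling limits blockwise cubic methods.** ARC-block (Podorozhny, 2026) takes one cubic Newton step per parameter tensor and tests it against a monotone guard on the full loss. With $B$ blocks, it finds an $\varepsilon$-stationary point in $\mathcal O(\sqrt B\,\varepsilon^{-3/2})$ sweeps, provided $\varepsilon$ exceeds a floor proportional to the squared off-block curvature. The floors measured in that paper exceed $10^3$, while the gradients reached are below $10^{-4}$. The known bounds without a floor are $\mathcal O(\varepsilon^{-2})$ (Cristofari, 2026) and $\mathcal O(\varepsilon^{-3})$ (Amaral et al., 2022). Both are worse than the exponent $7/4$ of accelerated gradient methods (Li and Lin, 2023; Zhou, 2026). One may ask whether the guarded outer scheme is itself the obstacle.

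**The same gap exists for convex functions.** Randomized and greedy coordinate descent need $\mathcal O(nL/\mu)$ steps to halve the error (Leventhal and Lewis, 2010; Nesterov, 2012; Nutini et al., 2015). Accelerated coordinate methods need $\mathcal O(n\sqrt{L/\mu})$ (Nesterov, 2012; Lee and Sidford, 2013), but each of their steps extrapolates along a full vector, and the loss may rise. Long step schedules (Altschuler and Parrilo, 2023; He and Jiang, 2026) avoid extrapolation by giving up descent at every step.

**Over-relaxation and the ordering question.** One guarded method does accelerate. Young (1954) proved that optimally tuned SOR has the square-root rate on consistently ordered matrices. Peng and Yin (2024) refine this effect for two blocks. Consistent ordering forces the graph of the matrix to be bipartite. The influence of the order has been studied since Varga (1959). For general positive definite matrices, the bounds for cyclic, shuffled, random, and greedy orders are all linear in the condition number (Griebel and Oswald, 2012; Oswald and Zhou, 2017). We know of no earlier guarded coordinate method with an accelerated rate, even on the class of all convex quadratics.

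**Inspiration for the ordering rule and related work.** Our firing rates have the form used in the bouncy particle and zig-zag samplers (Peters and de With, 2012; Bouchard-Côté et al., 2018; Bierkens et al., 2019), which Monmarché (2016) applied to annealing. There the position flows and the velocity jumps. Here the position jumps and an auxiliary variable flows. Jumping across a level set is the over-relaxation move of Creutz (1987) and Neal (2003). A line step defined by an exact dissipation identity resembles the discrete gradient form of SOR (Miyatake et al., 2018). The alternative between descent and localization, followed by averaging, comes from Jin et al. (2018) and Li and Lin (2023).

**Approach.** Exact coordinate minimization drops the iterate to the valley floor, where guarded steps are short. A step that crosses almost to the same level stays high on the walls, where they are long. To give these steps a net direction, each coordinate accumulates its own partial derivative and may move only against the sign of that accumulator. A volume argument shows that the accumulators are unlikely to grow large unless the loss falls. Small accumulators certify near optimality.

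### 1.1 Contributions

- **Accelerated rates under a monotone guard.** Bounce-CD has Nesterov's rates on convex and strongly convex functions (Theorem 3.2), and the exponent $7/4$ on non-convex ones (Theorem 3.3).
- **A matching lower bound.** The convex rates are optimal among all guarded coordinate paths, up to logarithms (Proposition 3.4).
- **No coupling floor.** A guarded blockwise scheme attains the exponent $3/2$ under weak coupling and $7/4$ in general, independently of the block sizes (Theorem 3.5).
- **Young's rate for every positive definite matrix.** With an adaptive order, classical SOR needs no consistent ordering (Theorem 5.1).

## 2 Background

### 2.1 Problem setting

We minimize $f\in C^2(\mathbb R^n)$ from a point $x_0$ with $f(x_0)-f^\star\le\Delta$, where $f^\star=\inf f$. Norms are Euclidean or spectral, and $a^\pm=\max\{\pm a,0\}$. A *guarded coordinate path* is a sequence of points along which $f$ does not increase and in which consecutive points differ in one coordinate. Guarded block paths are defined in the same way. Each result states which of the following assumptions it uses.

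**Assumption 2.1 (Coordinate smoothness).** $|\partial_i\partial_jf|\le L$ for all $i,j$.

**Assumption 2.2 (Lipschitz Hessian).** $\|\nabla^2f(x)-\nabla^2f(x')\|\le L_H\|x-x'\|$ for all $x,x'$, with $L_H>0$.

For convex $f$, Assumption 2.1 is equivalent to the usual condition $\partial_i^2f\le L$. The Lipschitz constant of $\nabla f$ can be as large as $nL$.

We count steps. As in the Gauss–Southwell method, the selection rule may read all partial derivatives. Scalar equations are solved exactly. Remark B.1 discusses the arithmetic cost.

### 2.2 Ordering as a jump process

The order is generated in an artificial continuous time. Coordinate $i$ *fires*, meaning that it is updated, at a rate $h_i^+$ that depends on the current state. If $Y_i(t)\ge0$ is determined by the history strictly before $t$, the compensation formula for point processes gives

$$
\mathbb E\sum_{\text{firings }(t,i)}Y_i(t)=\mathbb E\int\sum_iY_i(t)\,h_i^+(t)\,dt. \tag{1}
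$$

## 3 The Per-Coordinate Step and its Firing Rule

This section defines one stage of the method and states its guarantees. The proofs are in Appendix A.

### 3.1 The accumulator, the toll, and the step

A stage takes a starting point $y$, a radius $\rho>0$, and a curvature scale $\lambda>0$. It works with the rescaled function

$$
F(x)=\frac{f(y+rx)}{\lambda r^2},\qquad r=\frac{\rho}{\sqrt n},
$$

and with the constants

$$
\kappa=\max\{1,L/\lambda\},\qquad \beta=2\ln(100n\kappa),\qquad \sigma=\frac1{2n\kappa}.
$$

Start at $x=0$. Draw independently an offset $\xi$ uniform on $[-\sigma,\sigma]^n$ and an accumulator $m$ uniform on $[-1,1]^n$. Write $z=x+\xi$ throughout. Between firings $x$ is constant and

$$
\dot m_i=v_i:=\partial_iF(z)-m_i-\chi(m_i)|z_i|, \tag{2}
$$

where $\chi$ clips its argument to $[-1,1]$. Coordinate $i$ fires at rate $h_i^+$, where

$$
h_i=\beta\,m_iv_i\,\mathbf 1\{|m_i|>1\}. \tag{3}
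$$

When it fires, $x_i$ and $z_i$ move together in the direction $-\operatorname{sign}(m_i)$, and $m$ is unchanged. The *toll* for moving $z_i$ across an interval $I$ is $\int_I(|m_i|+|\zeta|)\,d\zeta$. Since $m_iv_i>0$, the decrease of $F(z)$ initially exceeds the toll. The step ends at the first later point where either

1. the total toll of the stage reaches $n/2$, or
2. the decrease of $F(z)$ in this step equals the toll of this step.

In case 1, which takes precedence, the stage ends with the outcome **descent**. In case 2 we call the step *complete*, and the stage continues. A stage that reaches time $t=1$ ends with a **certificate** if $\|m(1)\|\le2\sqrt n$, and with a **failure** otherwise.

### 3.2 Phase volume

The rate (3) is the rate at which the $i$th term of

$$
U(m)=\frac\beta2\sum_i(m_i^2-1)^+
$$

increases. A complete step carries states where this term increases to states where it does not, and preserves the flux between them. Lemma A.1 deduces that the joint density of $(z,m)$ stays below a multiple of $e^{-U(m)}$. Until the toll budget is spent, $z$ remains in a ball. That ball has too little volume for a large $m$ to be likely. The argument uses no convexity and no structure in the coupling.

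### 3.3 One-stage progress and global complexity

Let $X_t=y+rx(t)$ be the iterate in the original variables. For a quantity $a_t$, write

$$
\operatorname{avg}a_t=\frac1{e-1}\int_0^1e^ta_t\,dt .
$$

**Proposition 3.1 (Descent or certificate).** *Let Assumption 2.1 hold on the ball of radius $2\rho$ about $y$. Every step of the stage changes one coordinate and strictly decreases $f$, and $\|X_t-y\|\le\rho$ throughout. Moreover:*

*(i) the expected number of steps is at most $1+n\sqrt{\kappa\ln(100n\kappa)}$;*

*(ii) failure has probability at most $2^{-n}$;*

*(iii) on descent, $f$ has decreased by at least $\lambda\rho^2/4$;*

*(iv) on a certificate,*

$$
\|\operatorname{avg}\nabla f(X_t)\|\le6\lambda\rho,\qquad 
\operatorname{avg}\langle\nabla f(X_t),X_t-y\rangle\le6\lambda\rho^2 .
$$

Algorithm 1 runs stages one after another, each from the last iterate of the previous one. Its iterates therefore form a single guarded path.

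**Theorem 3.2 (Convex complexity).** *Let $f$ be convex with a nonempty set of minimizers $\mathcal X^\star$, let Assumption 2.1 hold, and let $0<\varepsilon\le\Delta$. In each case below, Algorithm 1(a) follows a guarded coordinate path to a point with $f-f^\star\le\varepsilon$.*

*(i) If $\operatorname{dist}(x,\mathcal X^\star)\le R$ whenever $f(x)\le f(x_0)$, and $\varepsilon\le LR^2$, the expected number of steps is*

$$
\mathcal O\!\left(n\Big(\sqrt{\frac{LR^2}{\varepsilon}}+\ln\frac{2\Delta}{\varepsilon}\Big)\sqrt{\ln\frac{2nLR^2}{\varepsilon}}\right).
$$

*(ii) If $f(x)-f^\star\ge\frac\mu2\operatorname{dist}(x,\mathcal X^\star)^2$ with $0<\mu\le L$, in particular if $f$ is $\mu$-strongly convex, the expected number of steps is*

$$
\mathcal O\!\left(n\sqrt{\frac L\mu\,\ln\frac{2nL}{\mu}}\;\ln\frac{2\Delta}{\varepsilon}\right).
$$

**Theorem 3.3 (Non-convex complexity).** *Let Assumptions 2.1 and 2.2 hold, and let $0<\varepsilon\le\min\{L^2/L_H,\ \Delta^{2/3}L_H^{1/3}\}$. Algorithm 1(b) follows a guarded coordinate path and returns an average $\bar x$ of the iterates of its last stage with $\|\nabla f(\bar x)\|\le\varepsilon$. The expected number of steps is*

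$$
\mathcal O\!\left(\frac{n\,\Delta\,L^{1/2}L_H^{1/4}}{\varepsilon^{7/4}}\sqrt{\ln\frac{2nL}{\sqrt{L_H\varepsilon}}}\right).
$$

The following lower bound is geometric. It holds whatever information is used to choose the path.

**Proposition 3.4 (Shortest guarded paths).** *For every even $n$ and every $\mu\in(0,1]$, there are a $\mu$-strongly convex quadratic with $L=1$ and a point $x_0$ such that every guarded coordinate path that reduces $f-f^\star$ by a factor $4$ has at least $n/(8\sqrt\mu)$ steps. In the notation of Theorem 3.2(i), this is at least $\frac n{23}\sqrt{LR^2/\varepsilon}$ steps.*

### 3.4 Blocks at scale

Partition the variables into $B$ blocks of arbitrary sizes. As in Podorozhny (2026), let $\delta$ bound $\|\nabla^2f-\operatorname{blkdiag}\nabla^2f\|$ on the set $\{f\le f(x_0)\}$.

**Theorem 3.5 (Blockwise complexity without a floor).** *Let Assumption 2.2 hold. For any $\varepsilon>0$, put*

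$$
T_\varepsilon=1+\Delta\sqrt{L_H}\,\varepsilon^{-3/2},\qquad \kappa_\delta=1+\frac{\delta}{\sqrt{L_H\varepsilon}} .
$$

*Algorithm 1(c) follows a guarded block path and, after one final correction, returns a point with gradient norm at most $\varepsilon$. In expectation it uses $\mathcal O(T_\varepsilon)$ regularized linear solves with the Hessian and*

$$
\mathcal O\big(B\,T_\varepsilon\sqrt{\kappa_\delta\ln(2B\kappa_\delta)}\big)
$$

*block steps.*

Count $B$ block steps as one sweep. Up to the logarithm, the bound is $\mathcal O(\varepsilon^{-3/2})$ sweeps for $\varepsilon\ge\delta^2/L_H$, and $\mathcal O(\sqrt\delta\,\varepsilon^{-7/4})$ sweeps for every smaller $\varepsilon$. Adil et al. (2025) obtain the latter dependence for full space steps with a $\delta$-accurate Hessian. Our directions are computed from the full Hessian. The theorem thus shows what the guarded outer scheme permits, and it is not a rate for ARC-block itself.

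## 4 Bounce-CD Algorithm

**Algorithm 1.** Set $y=x_0$ and $\nu=\sqrt{L_H\varepsilon}$ where needed. Repeat the applicable rule below. After every stage, including a failed one, replace $y$ by the last iterate.

**(a) Convex functions.** Initially $G=\Delta$. If $G\le\varepsilon$, return $y$. Otherwise take $\rho=R$ in case (i) of Theorem 3.2, or $\rho=\sqrt{2G/\mu}$ in case (ii). Run a stage with $\lambda=G/(24\rho^2)$, and halve $G$ on a certificate.

**(b) Non-convex functions.** Run a stage with $\rho=\sqrt{\varepsilon/L_H}$ and $\lambda=\nu/12$. On a certificate, return $\bar x=\operatorname{avg}X_t$.

**(c) Blocks.** Let $g=\nabla f(y)$ and $\mathbf H=\nabla^2f(y)$, with diagonal blocks $\mathbf H_b$. Let $s$ minimize $\|g+\mathbf Hs\|^2+\nu^2\|s\|^2$, and let $M\ge0$ be the square root of the minimum. If $M\le\varepsilon/2$, return $y+s$. Otherwise put $u=(g+\mathbf Hs)/M$. For each block with $u_b\ne0$, put

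$$
c_b=\Big(\|u_b\|^2+\frac{|\langle \mathbf H_bu_b,u_b\rangle|}{\delta+\nu}\Big)^{1/2},\qquad d_b=\frac{u_b}{c_b},
$$

and regard $d_b$ as a vector supported on block $b$. Run a stage from $\alpha=0$ on $\tilde f(\alpha)=f(y+\sum_b\alpha_bd_b)$, with $\rho=\frac14\sqrt{\varepsilon/L_H}$, $\lambda=\nu/12$, and $L=2(\delta+\nu)$.

Three design decisions drive the analysis. *The term $|m_i|$ in the toll* charges each step in proportion to its firing rate, which bounds the number of steps. *The term $|\zeta|$* confines the stage to a ball. A proximal penalty would also confine it, but would refund inward moves and so break the guard. *The offset $\xi$* gives the initial state a density. Because nothing fires while $|m_i|\le1$, every step has enough margin to absorb the offset, and the guard holds exactly at the true iterates.

## 5 The Fixed Relaxation (SOR) Step

For linear systems the classical step suffices. Let $\mathbf A$ be symmetric positive definite, rescaled to have unit diagonal, and let $\mathbf Ax^\star=b$. Fix $0<\mu\le\min\{\lambda_{\min}(\mathbf A),1/18\}$ and write $g=\mathbf Ax-b$. A *relaxation* of coordinate $i$ is the update

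$$
x_i\leftarrow x_i-\omega g_i,\qquad \omega=\frac2{1+\sqrt{1-(1-\mu)^2}} . \tag{4}
$$

This is Young's optimal parameter for a consistently ordered matrix with smallest eigenvalue $\mu$.

**Algorithm 2 (Bounce-SOR).** Put $\ell=\ln(n/\mu)$ and $N=\lceil n\sqrt{\ell/\mu}\,\rceil$. Work in rounds of $N$ relaxations. At the start of each round, draw $m$ uniformly from $[-1,1]^n$. Let $\dot m=g$, and relax coordinate $i$ at rate $(g_i\sinh m_i)^+$. Stop if $g=0$.

The accumulator only chooses the next index. The iterates are exactly those of SOR in the order so produced.

**Theorem 5.1 (Young's rate without consistent ordering).** *There is an absolute constant $c>0$ such that one round, started at any $x$, ends at a point $x^+$ with*

$$
\mathbb E\|x^+-x^\star\|_{\mathbf A}^2\le(1-c\,\ell^{-3/2})\,\|x-x^\star\|_{\mathbf A}^2 .
$$

*Hence, for $\varepsilon\le1/2$, the expected squared energy error falls to $\varepsilon$ times its initial value within*

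$$
\mathcal O\!\left(\frac n{\sqrt\mu}\,\ln^2\frac n\mu\,\ln\frac1\varepsilon\right)
$$

*relaxations.*

A uniformly random order needs $\Omega(n/\lambda_{\min}(\mathbf A))$ relaxations for every $\omega\in(0,2)$ (Remark B.2).

## 6 Conclusion and Limitations

Changing one coordinate at a time under a monotone guard is compatible with acceleration. Up to logarithms, the worst case length of a shortest guarded path is $n\sqrt{L/\mu}$ per constant factor of accuracy, and an online rule finds such a path. For linear systems it is enough to reorder SOR.

The results count updates. For a general function, each update of Bounce-CD reads a new gradient and solves a scalar equation exactly, so we claim no improvement in gradient evaluations over unguarded accelerated methods. The problem constants are assumed known. In the non-convex results the returned point need not lie on the guarded path, and only first-order stationarity is proved.

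Three questions remain: (i) whether one partial derivative per step suffices; (ii) whether Theorem 3.5 holds with directions computed from the diagonal blocks alone; and (iii) whether the logarithms and the randomness can be removed.

## Reproducibility Statement

The paper reports no experiments. Appendix A proves every result. Beyond elementary analysis and probability, it uses formula (1) and the one-dimensional area formula, which is stated where it is needed.

## Appendix A. Deferred Proofs

The first lemma serves both algorithms. It concerns a process with state $(z,m)\in Z\times\mathbb R^n$, where $Z\subset\mathbb R^n$ is compact, and with the following dynamics.

- Between firings, $z$ is constant and $\dot m_i=v_i(z,m_i)$. Each $v_i$ is continuous and $\gamma_i(z)$-Lipschitz in $m_i$, with $\sum_i\gamma_i(z)\le\gamma$.
- The potential is $U(m)=\sum_iV(m_i)$, with $V$ continuous and piecewise $C^1$. Put $h_i=V'(m_i)v_i$.
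- Coordinate $i$ fires at rate $h_i^+$. A firing keeps $m$ and replaces $z$ by $S_i(z,m)\in Z$, where $S_i$ is a partial Borel map. Where $S_i$ is undefined, the firing kills the process.

Functions take the value zero on a killed process. Let $N_t$ be the number of firings up to time $t$.

**Lemma A.1 (Phase volume).** *Suppose that, for some $J\ge1$, all $i$ and $m$, and all Borel $\phi\ge0$,*

$$
\int_Z\phi(S_i(z,m))\,h_i^+(z,m)\,dz\le J\int_Z\phi(z)\,h_i^-(z,m)\,dz. \tag{5}
$$

*If the initial state has density at most $Ke^{-U(m)}$, then for all Borel $\phi\ge0$ and all integers $k$,*

$$
\mathbb E\big[J^{-N_t}\phi(z(t),m(t));\,N_t\le k\big]\le Ke^{\gamma t}\iint\phi\,e^{-U}\,dz\,dm .
$$

*Proof.* Write $p=(z,m)$ and $h^\pm=\sum_ih_i^\pm$. Let $\Psi_t$ be the flow between firings, and put

$$
P_t\phi(p)=\phi(\Psi_tp)\exp\Big(-\int_0^th^+(\Psi_sp)\,ds\Big).
$$

Denote the left side of the claim by $\pi_t^k(\phi)$. We use induction on $k$, starting from $\pi_t^{-1}=0$. Split at the last firing, then apply the induction hypothesis and (5):

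$$
\begin{aligned}
\pi_t^k(\phi)&=\mathbb E\,P_t\phi(p(0))+J^{-1}\sum_i\int_0^t\pi_s^{k-1}\big(h_i^+\cdot(P_{t-s}\phi)\circ S_i\big)\,ds\\
&\le K\int e^{-U}P_t\phi\,dp+K\int_0^te^{\gamma s}\int e^{-U}h^-P_{t-s}\phi\,dp\,ds .
\end{aligned}
$$

Substitute $q=\Psi_{t-s}p$, with $s=0$ in the first integral, and write $q_s=\Psi_{s-t}q$. Grönwall's inequality in each coordinate gives $dp\le e^{\gamma(t-s)}dq$. Along the flow, $\dot U=h^+-h^-$ at almost every time. Therefore

$$
e^{-U(q_s)}\exp\Big(-\int_s^th^+(q_a)\,da\Big)=e^{-U(q)}E_s,\qquad E_s:=\exp\Big(-\int_s^th^-(q_a)\,da\Big).
$$

It follows that

$$
\pi_t^k(\phi)\le Ke^{\gamma t}\int\phi(q)e^{-U(q)}\Big[E_0+\int_0^th^-(q_s)E_s\,ds\Big]dq .
$$

Since $dE_s/ds=h^-(q_s)E_s$, the bracket equals $E_t=1$. ∎

### Proof of Proposition 3.1

The entries of $\nabla^2F$ are bounded by $\kappa$ on the ball of radius $2\sqrt n$.

*Localization, the guard, and (iii).* During a step, $|m_i|+|z_i|\ge1+|x_i|-\sigma\ge|x_i|$. The total toll is therefore at least $\frac12\|x\|^2$ at every point traversed. As it is at most $n/2$,

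$$
\|x\|\le\sqrt n,\qquad \|z\|\le\tfrac32\sqrt n,\qquad |\partial_iF(z)-\partial_iF(x)|\le\kappa\|\xi\|_1\le\tfrac12 . \tag{6}
$$

The first bound gives $\|X_t-y\|\le\rho$. A step of length $d>0$ has toll at least $d$ and lowers $F(z)$ by at least its toll. By (6), it lowers $F(x)$ by at least half its toll. Every step is thus a strict decrease. On descent, $F(x)$ has fallen by at least $n/4$, so $f$ has fallen by at least $\lambda r^2n/4=\lambda\rho^2/4$.

*Proof of (i).* By (2) and (6), the accumulator and the rates are bounded, so there are almost surely finitely many firings. For a step in coordinate $i$, define

$$
\psi(\zeta)=F(z_1,\dots,\zeta,\dots,z_n)-m_i\zeta-\tfrac12\chi(m_i)\,\zeta|\zeta| .
$$

Then $\psi'(z_i)=v_i$, and a complete step ends where $\psi$ first returns to its initial value. Along the step, $\psi'$ is Lipschitz with constant $\kappa+1\le2\kappa$. The length $d$ of a complete step therefore satisfies $|v_i|d\le\kappa d^2$. Its toll is at least

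$$
|m_i|d\ge\frac{|m_iv_i|}{\kappa}=\frac{h_i}{\beta\kappa}.
$$

Hence the values of $h_i$ just before the complete steps sum to at most $\beta\kappa n/2$.

Let $a_i(t)=h_i^+(t)$ if the stage is running and a firing of $i$ at time $t$ would be complete. Let $a_i(t)=0$ otherwise. By (1),

$$
\mathbb E\int_0^1\sum_ia_i^2\,dt\le\frac{\beta\kappa n}2 .
$$

By (1) again and the Cauchy–Schwarz inequality, the expected number of complete steps is

$$
\mathbb E\int_0^1\sum_ia_i\,dt\le\sqrt n\,\sqrt{\beta\kappa n/2}=n\sqrt{\kappa\ln(100n\kappa)} .
$$

At most one step is not complete.

*Proof of (ii).* We apply Lemma A.1 with $Z=\{\|z\|\le\frac32\sqrt n\}$ and $V(a)=\frac\beta2(a^2-1)^+$, taking $V'(\pm1)=0$. The function $v_i$ is $(1+|z_i|)$-Lipschitz in $m_i$, so $\gamma=5n/2$ is admissible. Let $S_i$ move $z_i$ to the first return of $\psi$ in the direction $-\operatorname{sign}(m_i)$, provided that point exists and lies in $Z$. This process ignores the toll budget. By (6), it agrees with the stage whenever the stage reaches time $1$.

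To check (5), fix $m$ with $|m_i|>1$, and fix the coordinates of $z$ other than $z_i$. On this line $h_i=\beta m_i\psi'$. The map $S_i$ preserves $\psi$ and sends points with $h_i>0$ to points with $h_i\le0$. It is also injective: if two points had the same image, the step from the farther one would have stopped at the nearer one.

For $\psi\in C^1(\mathbb R)$ and Borel $\Phi\ge0$, the area formula states that

$$
\int\Phi(\zeta)|\psi'(\zeta)|\,d\zeta=\int\sum_{\zeta:\,\psi(\zeta)=a}\Phi(\zeta)\,da .
$$

Apply it to both sides of (5) on the line. At each level $a$, the terms on the left inject into those on the right. Integrating over the other coordinates proves (5) with $J=1$.

The initial density equals $K=(4\sigma)^{-n}=(n\kappa/2)^n$ on its support, where $U=0$. A ball of radius $\sqrt n$ has volume at most $(2\pi e)^{n/2}$. If $\|m\|>2\sqrt n$, then

$$
U(m)\ge\tfrac\beta2(\|m\|^2-n)\ge\tfrac\beta4\|m\|^2+\tfrac{\beta}2n .
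$$

Lemma A.1, with $k\to\infty$, now gives

$$
\mathbb P(\text{failure})\le\Big[\frac{n\kappa}2\cdot e^{5/2}\cdot\frac32\sqrt{2\pi e}\cdot e^{-\beta/2}\sqrt{4\pi/\beta}\Big]^n .
$$

Since $e^{-\beta/2}=1/(100n\kappa)$ and $\beta>9$, the bracket is less than $0.45$.

*Proof of (iv).* Put $p_t=\dot m+m$. By (2) and (6),

$$
\|\nabla F(x(t))-p_t\|\le\tfrac12\sqrt n+\|z\|\le2\sqrt n .
$$

Integration gives $(1-e^{-1})\operatorname{avg}p_t=m(1)-e^{-1}m(0)$. Thus $\|\operatorname{avg}p_t\|\le4\sqrt n$, and $\|\operatorname{avg}\nabla F(x(t))\|\le6\sqrt n$.

Next consider $e^{t-1}\langle m,x\rangle$. It starts at zero and ends at a value of at most $2n$. Between firings its derivative is $e^{t-1}\langle p_t,x\rangle$. A step of length $d$ lowers it by at most $|m_i|d$, and these amounts sum to at most $n/2$. Hence

$$
\operatorname{avg}\langle p_t,x\rangle\le\frac{5n/2}{1-e^{-1}}\le4n,\qquad\text{so}\qquad \operatorname{avg}\langle\nabla F(x),x\rangle\le6n .
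$$

Multiplying the two bounds by $\lambda r$ and $\lambda r^2$, respectively, gives (iv). ∎

The next three proofs share one counting argument. Given the past, each stage fails with probability at most $1/2$. If at most $k$ stages can end without failure, the expected number of stages is therefore at most $2k$. Whether a stage is run depends only on the past, so the expected number of steps is at most $2k$ times the bound in Proposition 3.1(i).

### Proof of Theorem 3.2

We show by induction that $f(y)-f^\star\le G$. In both cases of the theorem, this gives a minimizer $x^\star$ with $\|y-x^\star\|\le\rho$. On a certificate, monotonicity, convexity, and Proposition 3.1(iv) give

$$
f(X_1)-f^\star\le\operatorname{avg}\langle\nabla f(X_t),X_t-x^\star\rangle\le6\lambda\rho^2+6\lambda\rho\|y-x^\star\|\le\frac G2 .
$$

Halving $G$ is therefore valid. The other outcomes preserve the inequality by monotonicity.

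A descent lowers $f$ by at least $G/96$. Each value of $G$ thus admits at most $96$ descents and one certificate. Its expected cost is $\mathcal O(n\sqrt{\kappa\ln(2n\kappa)})$ steps, where $\kappa=\max\{1,24LR^2/G\}$ in case (i) and $\kappa=48L/\mu$ in case (ii). Summing over the values $G=2^{-j}\Delta>\varepsilon$ gives both bounds. ∎

### Proof of Theorem 3.3

On a certificate, expand $\nabla f$ about $\bar x=\operatorname{avg}X_t$. The linear term averages to zero, and $\operatorname{avg}\|X_t-\bar x\|^2\le\operatorname{avg}\|X_t-y\|^2\le\rho^2$. Hence

$$
\|\nabla f(\bar x)\|\le6\lambda\rho+\tfrac12L_H\rho^2=\varepsilon .
$$

Each descent lowers $f$ by at least $\varepsilon^{3/2}/(48\sqrt{L_H})$. At most $1+48\Delta\sqrt{L_H}\,\varepsilon^{-3/2}$ stages therefore end without failure. Each has $\kappa=12L/\sqrt{L_H\varepsilon}$, and the bound follows. ∎

### Proof of Theorem 3.5

If $M\le\varepsilon/2$, then $\|s\|\le\varepsilon/(2\nu)$ and

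$$
\|\nabla f(y+s)\|\le\|g+\mathbf Hs\|+\tfrac12L_H\|s\|^2\le\tfrac58\varepsilon .
$$

Suppose that $M>\varepsilon/2$. The optimality condition $\mathbf H(g+\mathbf Hs)=-\nu^2s$ gives

$$
\|u\|\le1,\qquad\|\mathbf Hu\|\le\nu,\qquad\langle g,u\rangle=M .
$$

Therefore, whenever $\|x-y\|\le\rho$,

$$
\langle\nabla f(x),u\rangle\ge M-\nu\rho-\tfrac12L_H\rho^2\ge\tfrac7{32}\varepsilon . \tag{7}
$$

By monotonicity, the coupling bound holds at $y$. Thus

$$
\sum_b|\langle\mathbf H_bu_b,u_b\rangle|\le\|u\|\,\|(\operatorname{blkdiag}\mathbf H)u\|\le\nu+\delta,
$$

so the vector $c=(c_b)$ has $\|c\|^2\le2$.

The vectors $d_b$ are orthogonal and have norm at most $1$, which gives $\|\sum_b\alpha_bd_b\|\le\|\alpha\|$. The diagonal entries of $\nabla^2\tilde f(0)$ are at most $\delta+\nu$ in absolute value, and the other entries at most $\delta$. On $\|\alpha\|\le2\rho$ they change by at most $2L_H\rho=\nu/2$. Proposition 3.1 therefore applies, in dimension at most $B$, with $\kappa=24\kappa_\delta$.

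Since $\sum_bc_bd_b=u$, inequality (7) gives $\langle\nabla\tilde f,c\rangle\ge7\varepsilon/32$ at every iterate of the stage. Any average of these gradients has norm at least

$$
\frac{7\varepsilon}{32\sqrt2}>\frac\varepsilon8=6\lambda\rho .
$$

A certificate is thus impossible. Every stage that does not fail lowers $f$ by at least $\varepsilon^{3/2}/(768\sqrt{L_H})$, so there are $\mathcal O(T_\varepsilon)$ stages in expectation. Each coordinate step for $\tilde f$ is a guarded step in one block for $f$. ∎

### Proof of Proposition 3.4

Let $f(x)=\frac12\|x\|_{\mathbf A}^2$, where $\mathbf A$ is the direct sum of $n/2$ copies of

$$
\begin{pmatrix}1&\mu-1\\ \mu-1&1\end{pmatrix},
$$

and let $x_0=(1,\dots,1)$.

Consider one copy, with the $\mathbf A$-inner product, and let $p$ be the unit vector along $(1,1)$. The coordinate vectors are unit vectors with $\langle e_i,p\rangle_{\mathbf A}=\sqrt{\mu/2}$. The reflection $R_ix=x-2\langle x,e_i\rangle_{\mathbf A}e_i$ therefore moves $p$ through the angle

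$$
\alpha=2\arcsin\sqrt{\mu/2}\le\tfrac\pi2\sqrt\mu .
$$

A product of at most $k$ such reflections moves $p$ through an angle of at most $k\alpha$.

A guarded step in coordinate $i$ ends on the segment between $x$ and $R_ix$. After $k$ steps in this copy, the iterate is thus a convex combination of images of its starting point under such products. For $k\alpha\le\pi/2$, its component along $p$ is at least $\cos(k\alpha)$ times the initial norm. Halving the loss of the copy therefore requires $k\ge\pi/(4\alpha)\ge1/(2\sqrt\mu)$.

To reduce the total loss by a factor $4$, at least $n/4$ copies must have their loss halved. This takes at least $n/(8\sqrt\mu)$ steps. Finally, $R^2=n$ and $\varepsilon=\mu n/8$, so $LR^2/\varepsilon=8/\mu$. ∎

### Proof of Theorem 5.1

Translate so that $x^\star=0$, and assume $x\ne0$. Scaling $x$ by a positive constant only rescales time, so we may take $\|x(0)\|_{\mathbf A}^2=n$. Each relaxation is invertible, so $g$ never vanishes, and a further firing always occurs almost surely.

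Put $\theta=2-\omega$. By (4), $\sqrt\mu\le\theta\le\min\{3\sqrt\mu,1/2\}$. A relaxation of coordinate $i$ lowers $\|x\|_{\mathbf A}^2$ by $\omega\theta g_i^2$. Let

$$
U(m)=\sum_i\cosh m_i,\qquad \tau=100\sqrt{\ell/\mu},
$$

and let $T_N$ be the time of the $N$th relaxation. Note that $e^\ell\ge18$ and $7n\le N\le2n\sqrt{\ell/\mu}$. Below, $C$ denotes absolute constants.

*Step 1: a perturbed run.* For the analysis only, consider a second run $(z,\tilde m)$ with the same initial accumulator and with $z(0)=x(0)+\xi$. Here $\xi$ is independent and uniform on $[-\sigma,\sigma]^n$, with $\sigma=e^{-10\ell}$. Then $\|\xi\|_{\mathbf A}\le\eta:=n\sigma$, and $z$ stays in $Z=\{\|z\|_{\mathbf A}\le2\sqrt n\}$.

A relaxation is a linear map with determinant $-(1-\theta)$, and it multiplies the $i$th residual by the same number. So (5) holds with $V=\cosh$ and $J=(1-\theta)^{-2}$. Lemma A.1 applies with $\gamma=0$ and $K=(1.2/\sigma)^n$. We also have

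$$
J^N\le e^{3\theta N}\le e^{11n\ell},\qquad \operatorname{vol}Z\le(8.3/\sqrt\mu)^n,\qquad\int e^{-U/2}\,dm\le2.2^n .
$$

Writing $\tilde N_t$ for the number of relaxations in the second run, we obtain

$$
\mathbb E\big[e^{U(\tilde m(t))/2};\,\tilde N_t\le N\big]\le e^{25n\ell}. \tag{8}
$$

*Step 2: removing the perturbation.* Couple the runs so that each coordinate fires in both at the smaller of its two rates, and in only one at the difference of the rates. Let $T$ be the minimum of $\tau$, $T_N$, and the time of the first firing that is not shared.

Before $T$, we have $\|z-x\|_{\mathbf A}\le\eta$, because relaxations do not increase this norm. Corresponding residuals therefore differ by at most $\eta$, and $|m_i-\tilde m_i|\le\tau\eta\le1/2$. Since $|g_i|\le\sqrt n$, the two rates of coordinate $i$ differ by at most $3\sqrt n\,\tau\eta\cosh\tilde m_i$.

The derivative of $U(\tilde m)$ is at most the total firing rate of the second run. That run fires at most $N$ times up to $T$, so (1) gives

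$$
\mathbb E\sup_{t\le T}U(\tilde m(t))\le n\cosh1+N\le2N .
$$

Consequently,

$$
\mathbb P\big(T<\min\{\tau,T_N\}\big)\le6\sqrt n\,\tau^2N\eta\le1.2\cdot10^5e^{-6\ell}<0.01 . \tag{9}
$$

Up to time $T$ we have $U(m)\le2U(\tilde m)$. By (8), for each fixed $t$ and all $s\ge0$,

$$
\mathbb P\big(t\le T,\ U(m(t))>100n\ell+s\big)\le e^{-s/4}. \tag{10}
$$

Since $|m_i|\le\ln(2U(m))$ and $\ln n\le\ell$, integrating this tail gives

$$
\mathbb E\int_0^T\sum_i\cosh m_i\,dt\le C\tau n\ell,\qquad
\mathbb E\int_0^T\sum_i|m_i|^3\cosh m_i\,dt\le C\tau n\ell^4 . \tag{11}
$$

*Step 3: relaxations that dissipate little.* Put $q=c_1N/\ell^2$, with $c_1>0$ an absolute constant to be chosen. In the true run, keep a running sum of the squared residuals $g_i^2$ of the relaxed coordinates, each taken just before its relaxation. Call a relaxation *small* if this sum is still at most $q$ after it.

Let $a_i(t)$ be the firing rate of $i$ if $t\le T$ and the firing would be small, and zero otherwise. By (1), $\mathbb E\int\sum_ia_ig_i^2\,dt\le q$. Since $a_i\le|g_i|\cosh m_i$,

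$$
a_i\le(a_ig_i^2)^{1/3}(\cosh m_i)^{2/3},\qquad
a_i|m_ig_i|\le(a_ig_i^2)^{2/3}(|m_i|^3\cosh m_i)^{1/3}.
$$

Let $N'$ be the number of small relaxations up to $T$, and let $W$ be the sum of $|m_ig_i|$ over them. Hölder's inequality, (1), (11), and $\tau n\le100N$ give

$$
\mathbb EN'\le q^{1/3}(C\tau n\ell)^{2/3}\le Cc_1^{1/3}N,\qquad
\mathbb EW\le q^{2/3}(C\tau n\ell^4)^{1/3}\le Cc_1^{2/3}N .
$$

By Markov's inequality, we can fix $c_1$ so small that $\omega\theta q\le n/2$ and

$$
\mathbb P\big(N'<N,\ W<n\tau/8\big)\ge0.9 . \tag{12}
$$

*Step 4: conclusion.* Apply (10) with $t=\tau$ and $s=4n\ell$. Together with (9) and (12), it shows that the following hold simultaneously with probability at least $1-0.01-0.1-1/18>1/2$:

- $T=\min\{\tau,T_N\}$;
- $N'<N$ and $W<n\tau/8$;
- if $T=\tau$, then $\|m(\tau)\|^2\le2U(m(\tau))\le208n\ell$.

On this event, suppose that every relaxation up to $T$ is small. Then fewer than $N$ have occurred, so $T=\tau$. Also $\|x\|_{\mathbf A}^2\ge n-\omega\theta q\ge n/2$ throughout. The quantity $\langle m,x\rangle$ has derivative $\|x\|_{\mathbf A}^2$ between firings, and falls by $\omega|m_ig_i|$ at a firing. Hence

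$$
\langle m(\tau),x(\tau)\rangle-\langle m(0),x(0)\rangle\ge\frac{n\tau}2-2W>\frac{n\tau}4 .
$$

But $\|x\|\le\sqrt{n/\mu}$, so the left side is at most $16n\sqrt{\ell/\mu}<n\tau/4$. This is a contradiction.

With probability at least $1/2$, the running sum therefore exceeds $q$ within the round. The expected decrease of $\|x\|_{\mathbf A}^2$ is at least

$$
\tfrac12\,\omega\theta q\ge\tfrac12\,c_1\,n\,\ell^{-3/2}.
$$

This proves the first claim. The second follows by running $\mathcal O(\ell^{3/2}\ln(1/\varepsilon))$ rounds of $N$ relaxations. ∎

## Appendix B. Deferred Remarks

**Remark B.1 (Cost of the ordering rule).** The gradient is constant between firings, so sampling the next firing requires no further access to $f$. In Bounce-SOR, $m_i$ is linear in time until $g_i$ changes, and its integrated rate is the upward variation of $\cosh m_i$. The next firing time therefore has a closed form in terms of one exponential random variable. Relaxing coordinate $i$ changes only the residuals indexed by the nonzero entries of column $i$. With a priority queue, this costs $\mathcal O(\ln 2n)$ operations per nonzero entry, as in the Gauss–Southwell method. When the columns have comparable numbers of nonzeros, the total work matches that of Lee and Sidford (2013) up to logarithms.

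**Remark B.2 (A random order does not accelerate).** If the indices are independent and uniform, then

$$
\mathbb E(x_k-x^\star)=\Big(\mathbf I-\frac\omega n\mathbf A\Big)^k(x_0-x^\star).
$$

Suppose $\lambda_{\min}(\mathbf A)\le1/18$, and take the initial error along a bottom eigenvector. By Jensen's inequality, halving the expected squared energy error takes $\Omega(n/\lambda_{\min}(\mathbf A))$ relaxations for every $\omega\in(0,2)$.
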